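# A short proof of the oracle property of penalized local linear smoothing in high dimensional varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a sparse varying coefficient model, most coefficient functions vanish, some are constant and the others depend on an index variable. Lee and Mammen (2016) proved that a local linear estimator with a one-step group SCAD penalty finds this structure and equals the oracle estimator with probability tending to one. We give a short proof of their theorem under their assumptions, for independent observations and for polynomially mixing time series. The proof does not analyse the oracle estimator. It differentiates the penalized criterion along two directions in which the penalty is linear. Uniform control of the local Gram matrices comes from one exponential martingale and summation by parts, with no covering argument. The only probabilistic results that we quote are the covariance inequality for strongly mixing variables and the Dvoretzky–Kiefer–Wolfowitz inequality. The oracle inequality for the group LASSO is obtained on the way, with its original constants.

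**MSC 2020 subject classifications:** Primary 62G08; secondary 62J07, 62M10.

**Keywords and phrases:** Varying coefficient model, local linear method, group LASSO, group SCAD, oracle property, strong mixing.

**Contents**

1. Introduction
2. Model and methodology
3. Theoretical properties
4. Conclusion

Appendix

References

## 1. Introduction

A varying coefficient model is a linear regression whose coefficients are smooth functions of an index, which may be a covariate or rescaled time. With many regressors, one wants to know which coefficients vanish, which are constant and which vary. Group penalties are a natural tool for this task. They have been combined with series estimators in high dimensions, see Wei et al. [18], and with kernel estimators in fixed dimension, see Wang and Xia [17].

Lee and Mammen [8] developed a kernel method for high dimensions that also applies to time series. They start from a group LASSO estimator and make one step of the local linear approximation [19] to the SCAD penalty [4]. Their analysis of this procedure culminates in an oracle property [8, Theorem 3.4], which is the subject of this paper. Its proof rests on their oracle inequality, their comparison of compatibility constants and the resulting LASSO rate [8, Theorems 3.1 and 3.2, Corollary 3.1]. We prove everything that is needed from this chain.

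We know of no other proof of the theorem. Li et al. [9] obtain oracle properties for a related kernel procedure with a different initial estimator and different assumptions. Bodelet et al. [1] study a pointwise kernel LASSO for nonstationary time series, with a view to error bounds and inference. Fan et al. [5] give a general theory of one-step folded concave estimators. Like the proof in [8], their method requires a bound for the gradient of the loss at the oracle estimator.

Our first simplification removes that requirement. In [8] one derives a rate for the oracle estimator, writes its normal equations separately for varying and constant coefficients, and decomposes its residual score. We use instead that, once the SCAD weights are correct, the penalty is a seminorm that vanishes on the true model space. It is therefore linear along the estimation error, and also along the part of the estimator orthogonal to that space. The first derivative gives a prediction bound, and the second then shows that the orthogonal part is zero. Deriving sparsity from a rate and a first order condition is an old idea, see Lemma 1 of Fan and Li [4] and, for a recent instance, Proposition 1 of Takbiri [15]. In the present problem both steps follow from one identity.

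Our second simplification concerns the Gram matrices. The proof in [8] uses an exponential inequality and a variance bound of Liebscher [10], a covering of the index interval, and a second kernel process that controls oscillations. It is written out for time series only. We sort the observations by their index, which puts both sampling schemes in one framework. Summation by parts then leaves only unweighted sums over intervals, and we bound these directly. The argument uses Bernstein's classical odd and even blocks and the usual exponential martingale. For related maximal inequalities see Rio [14, Theorem 6.2] and Merlevède and Peligrad [13].

The other ingredients are standard and are also used in [8]. They are the basic inequality for the LASSO [2], the stability of compatibility constants under entrywise perturbation [16], and Nemirovski's inequality [3, 7]. We include their short proofs. Finally, we prove the LASSO rate when the regularization parameter is an arbitrary fixed multiple of its nominal order. The probability bound in [8] does not by itself cover this case, and we treat it separately in Appendix A.5.

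Section 2 sets up the model and the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Model and methodology

We observe
$$
Y_i=\sum_{j=1}^p X_i^{(j)}m_j^0(Z_i)+\epsilon_i,\qquad 1\le i\le n, \tag{2.1}
$$
where $Z_i\in[0,1]$, the functions $m_j^0$ are differentiable, and $p\ge2$ may grow with $n$. Write $\mathbf X_i=(X_i^{(1)},\dots,X_i^{(p)})^\top$. There are two settings.

- In the *i.i.d. setting*, the triples $(\mathbf X_i,Z_i,\epsilon_i)$ are i.i.d., $Z_i$ has density $f$, $E(\epsilon_i\mid \mathbf X_i,Z_i)=0$ and $E(\epsilon_i^2\mid \mathbf X_i,Z_i)\le\sigma^2$. We put $\Sigma(z)=E(\mathbf X_i\mathbf X_i^\top\mid Z_i=z)$.
- In the *time series setting*, $Z_i=i/n$, $E(\epsilon_i\mid\mathcal F_{i-1})=0$ and $E(\epsilon_i^2\mid\mathcal F_{i-1})\le\sigma^2$, where $\mathcal F_{i-1}=\sigma(\mathbf X_t,\epsilon_{t-1}:t\le i)$. We put $f=1$ on $[0,1]$, and $\Sigma$ is a positive semidefinite matrix function with $\Sigma(i/n)=E(\mathbf X_i\mathbf X_i^\top)$.

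Let $K$ be a kernel and $h\to0$ a bandwidth. The local linear method fits a level $m_j$ and a slope $m_j^{(1)}$ as two unrelated functions. We combine them into $\theta_j=(m_j,hm_j^{(1)})^\top$, an element of $\mathcal H=L_2([0,1];\mathbb R^2)$. The true value is $\theta_j^0=(m_j^0,h(m_j^0)')^\top$. We write $\|\cdot\|$ for $L_2$ norms, and
$$
\|\theta_j\|_c=\Big(\big\|m_j-\textstyle\int m_j\big\|^2+h^2\|m_j^{(1)}\|^2\Big)^{1/2}
$$
for the distance from $\theta_j$ to the multiples of the constant function $(1,0)^\top$.

Define
$$
\omega_i(z)=\frac1{nh}K\Big(\frac{Z_i-z}{h}\Big),\qquad t_i(z)=\Big(1,\frac{Z_i-z}{h}\Big)^\top,\qquad (D\theta)_i(z)=\sum_{j=1}^pX_i^{(j)}t_i(z)^\top\theta_j(z).
$$
For $n$-tuples of functions let $\langle x,y\rangle_n=\sum_i\int_0^1x_i(z)y_i(z)\omega_i(z)\,dz$, with seminorm $\|\cdot\|_n$. Vectors such as $Y$, $\epsilon$ and $X^{(j)}$ are read as tuples of constant functions. The loss and the group penalty of [8] are then
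$$
L(\theta)=\|Y-D\theta\|_n^2,\qquad P(\theta)=\sum_{j=1}^p\|\theta_j\|.
$$

The group LASSO estimator $\tilde\theta$ is any minimizer of $L+\lambda_1P$ over $\mathcal H^p$. The group SCAD estimator $\hat\theta$ minimizes
$$
L(\theta)+\sum_{j=1}^p p'_{\lambda_2}(\|\tilde\theta_j\|)\,\|\theta_j\|+\sum_{j=1}^p p'_{\lambda_2^*}(\|\tilde\theta_j\|_c)\,\|\theta_j\|_c. \tag{2.2}
$$
Here $p'_\lambda$ equals $\lambda$ on $[0,\lambda]$, vanishes on $[\gamma\lambda,\infty)$ and is linear in between, for a fixed $\gamma>2$.

Let $A^0=\{j:\|m_j^0\|\ne0\}$, with $a^0=|A^0|\ge1$. Let $V^0\subset A^0$ be the set of indices for which $m_j^0$ is not constant. The true model space is the closed subspace
$$
M=\{\theta\in\mathcal H^p:\ \theta_j=0\text{ for }j\notin A^0,\ \ \|\theta_j\|_c=0\text{ for }j\notin V^0\}.
$$
It contains $\theta^0$. The *oracle estimator* is the minimizer of $L$ over $M$.

## 3. Theoretical properties

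### 3.1. Oracle inequality

Write $P=P_A+P_{A^c}$ for the split of the penalty into the terms with $j\in A^0$ and those with $j\notin A^0$. Let $\mathcal C=\{u\in\mathcal H^p:P_{A^c}(u)\le3P_A(u)\}$. The letters $c$ and $C$ stand for positive constants that do not depend on $n$ and may change from line to line. The assumptions keep the labels they have in [8].

**(A1)** $\max_{i,j}|X_i^{(j)}|\le d_n$ almost surely.

**(A2)** $K$ is a Lipschitz continuous symmetric density with support $[-1,1]$.

**(A3)** $|m_j^0(z)-m_j^0(z')-(m_j^0)'(z')(z-z')|\le C_1|z-z'|^2$ for all $j\in A^0$ and $z,z'\in[0,1]$.

Let $u_{j1},u_{j2}$ denote the two components of $u_j$. Given $\lambda_0$, $C_2$ and $\phi_n$, define $\mathcal T=\mathcal T_1\cap\mathcal T_2\cap\mathcal T_3$ by
$$
\begin{aligned}
\mathcal T_1&=\Big\{|\langle\epsilon,Du\rangle_n|\le\lambda_0\sum_j(\|u_{j1}\|+\|u_{j2}\|)\ \text{ for all }u\in\mathcal H^p\Big\},\\
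\mathcal T_2&=\Big\{\sup_z\max_{j,k}\sum_i\omega_i(z)|X_i^{(j)}X_i^{(k)}|\le C_2\Big\},\\
\mathcal T_3&=\Big\{\phi_n^2\sum_{j\in A^0}\|u_j\|^2\le\|Du\|_n^2\ \text{ for all }u\in\mathcal C\Big\}.
\end{aligned}
$$
Assumption (A4) of [8] is the statement $\Pr(\mathcal T_3)\to1$. We use the event $\mathcal T$ only through three inequalities. Put $e=Y-D\theta^0$ and
$$
\kappa=\sqrt{2C_2},\qquad \tau=\sqrt2\,(\lambda_0+C_1C_2a^0h^2),\qquad \nu=\sqrt{a^0}/\phi_n .
$$

**Lemma 3.1.** *Assume (A2) and (A3). On $\mathcal T$,*
$$
\|Du\|_n\le\kappa P(u)\qquad\text{for all }u, \tag{3.1}
$$
$$
|\langle e,Du\rangle_n|\le\tau P(u)\qquad\text{for all }u, \tag{3.2}
$$
$$
P_A(u)\le\nu\|Du\|_n\qquad\text{for all }u\in\mathcal C. \tag{3.3}
$$

The next result is Theorem 3.1 of [8].

**Theorem 3.1.** *Assume (A2), (A3) and $\lambda_1\ge4\tau$. On $\mathcal T$,*
$$
\|D(\tilde\theta-\theta^0)\|_n^2+\lambda_1P(\tilde\theta-\theta^0)\le4\lambda_1^2a^0/\phi_n^2 .
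$$

To bound the probability of $\mathcal T$, put
$$
\rho_n=\sqrt{\frac{\log(np)}{nh}},\qquad \eta_n=d_n\sqrt{\frac{\log p}{nh}}+a^0h^2,\qquad b_n=\frac{\eta_na^0}{(\phi_n')^2},
$$
where $\phi'_n>0$ is the constant in the first of the following conditions. We regard $u(z)=(u_1(z)^\top,\dots,u_p(z)^\top)^\top$ as a vector in $\mathbb R^{2p}$.

**(A4′)** For all $u\in\mathcal C$,
$$
(\phi_n')^2\sum_{j\in A^0}\|u_j\|^2\le\int_0^1u(z)^\top(\Sigma(z)\otimes I_2)\,u(z)f(z)\,dz .
$$

**(A5)** $\Sigma_{jj}(z)\le C$ and $|\Sigma_{jk}(z)-\Sigma_{jk}(z')|\le C|z-z'|$ for all $j,k,z,z'$.

**(A6)** In the i.i.d. setting, $\log n/(nh^2)\to0$, and $f$ is Lipschitz continuous and bounded away from zero on $[0,1]$. In the time series setting, $nh^2\to\infty$, the strong mixing coefficients of the array $(\mathbf X_i)$ satisfy $\alpha(k)\le Ck^{-\beta}$ for some $\beta>1$, and $np^2d_n^{-2}\rho_n^{\beta}\to0$.

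**(A7)** $a^0(\phi_n')^{-2}(d_n^2\rho_n+h)\to0$.

For time series, (A7) in [8] has the further summand $(nh^2)^{-1}$ inside the bracket. We do not need it.

**Proposition 3.1.** *Assume (A1), (A2), (A4′) and (A5)–(A7). For a suitable constant $C_2$ and $\phi_n=c\phi_n'$, we have $\Pr(\mathcal T_2\cap\mathcal T_3)\to1$. The smallest $\lambda_0$ for which $\mathcal T_1$ holds is $O_p\big(d_n\sqrt{\log p/(nh)}\big)$.*

In asymptotic statements we use these choices of $C_2$, $\phi_n$ and the random $\lambda_0$. Writing $\approx$ for equality of order, we then have
$$
\Pr(\mathcal T)\to1,\qquad\kappa=O(1),\qquad\tau=O_p(\eta_n),\qquad\nu\approx\sqrt{a^0}/\phi_n'. \tag{3.4}
$$

**Corollary 3.1.** *Assume (A1)–(A3), (A4′), (A5)–(A7) and $\liminf\lambda_1/\eta_n>0$. Then*
$$
P(\tilde\theta-\theta^0)=O_p\big(\lambda_1a^0(\phi_n')^{-2}\big).
$$
*In particular, the rate is $b_n$ when $\lambda_1\approx\eta_n$.*

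If $\lambda_1/\eta_n\to\infty$, however slowly, the corollary is immediate from Theorem 3.1 and (3.4). Appendix A.5 is needed only when this ratio does not diverge.

### 3.2. Oracle properties

The identification of the model rests on the following deterministic fact.

**Lemma 3.2.** *Suppose that (3.1)–(3.3) hold with positive $\kappa,\tau,\nu$. Let $R$ be a continuous seminorm on $\mathcal H^p$ such that $R=0$ on $M$ and $R\ge\lambda P$ on the orthogonal complement $M^\perp$, where*
$$
\lambda\ge4\tau(1+\kappa\nu).
$$
*Then $L+R$ has exactly one minimizer $\hat\theta$. It is the oracle estimator, and $P(\hat\theta-\theta^0)\le2\tau\nu^2$.*

The last assumption separates the three kinds of coefficients. The number $\delta>0$ in it may depend on $n$.

**(A8)** $\|m_j^0\|>\delta$ for $j\in A^0$, and $\|m_j^0-\int m_j^0\|>\delta$ for $j\in V^0$.

**Theorem 3.2** (Theorem 3.4 of [8])**.** *In either setting, assume (A1)–(A3), (A4′) and (A5)–(A8). Put $\lambda=\min\{\lambda_2,\lambda_2^*\}$ and suppose that*
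$$
\max\{\lambda_2,\lambda_2^*\}/\delta\to0,\qquad\lambda/b_n\to\infty .
$$
*Let $\lambda_1\approx\eta_n$, or more generally let $\liminf\lambda_1/\eta_n>0$ and $\lambda_1a^0(\phi_n')^{-2}=o(\lambda)$. Then, with probability tending to one, (2.2) has a unique minimizer $\hat\theta$, and*

*(i) $\hat\theta_j=0$ for $j\notin A^0$, and $\|\hat\theta_j\|_c=0$ for $j\notin V^0$;*

*(ii) $\hat\theta$ minimizes $L$ over $M$.*

*Moreover, with probability tending to one, $\hat m_j$ is nonzero for all $j\in A^0$ and nonconstant for all $j\in V^0$.*

**Remark 3.1.** The statement in [8] leaves $\lambda_1$ implicit. Its proof uses the rate $O_p(b_n)$ for $\tilde\theta$, which corresponds to $\lambda_1\approx\eta_n$. Our proof applies to every initial estimator with $\max_j\|\tilde\theta_j-\theta_j^0\|=o_p(\lambda)$, and hence to every one with that rate.

## 4. Conclusion

The oracle property follows from three inequalities for the local linear design operator and one first order identity. The identity treats zero and constant coefficients together, and it needs no information on the oracle estimator. It also shows that, once the weights are correct, a penalty level of larger order than $\eta_n\sqrt{a^0}/\phi_n'$ is enough. The stronger requirement $\lambda/b_n\to\infty$ is needed in (i) and (ii) only to get the weights right. The results of [8] on BIC and on the selection inconsistency of the group LASSO are separate from this theorem and have not been considered here.

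## Appendix

We begin with a reduction that is used in Appendices A.2 and A.5. Let $F_n$ be the empirical distribution function of the $Z_i$, and let $F$ be the distribution function with density $f$. In the i.i.d. setting, the Dvoretzky–Kiefer–Wolfowitz inequality [12] states that $\Pr(\sup|F_n-F|>x)\le2\exp(-2nx^2)$. In the time series setting, $\sup|F_n-F|\le1/n$. Since $nh^2\to\infty$, in both cases
$$
\sup|F_n-F|\le h(nh^2)^{-1/4}=o(h) \tag{A.1}
$$
with probability tending to one.

In the i.i.d. setting, condition on the $Z_i$ and sort the observations so that $Z_1\le\dots\le Z_n$. The pairs $(\mathbf X_i,\epsilon_i)$ are then independent, so $\alpha(k)=0$ for $k\ge1$. Also $E(\mathbf X_i\mathbf X_i^\top)=\Sigma(Z_i)$, and the errors satisfy the conditions of the time series setting. *We may therefore assume in both settings that the $Z_i$ are nonrandom, ordered and satisfy (A.1).* All bounds below are uniform over such designs.

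Put $Q(z)=\sum_i\omega_i(z)t_i(z)t_i(z)^\top$. For large $n$ and all $z\in[0,1]$,
$$
\#\{i:|Z_i-z|\le2h\}\le Cnh,\qquad \omega_i(z)\le\frac C{nh},\qquad cI_2\preceq Q(z)\preceq CI_2 . \tag{A.2}
$$
The first two bounds follow from (A.1) and the boundedness of $f$ and $K$. For the third, note that $x^sK(x)$ has bounded variation for $s=0,1,2$. Integration by parts and (A.1) give, uniformly in $z$,
$$
Q(z)=\int K(x)\begin{pmatrix}1&x\\x&x^2\end{pmatrix}f(z+hx)\,dx+o(1).
$$
For $h\le1/2$, we have $f(z+hx)\ge c$ on at least one of the intervals $[-1,0]$ and $[0,1]$. The moment matrix of $K$ over either interval is positive definite, which proves (A.2).

Finally, apply (A4′) with $u_j=(1,0)^\top$ for one $j\in A^0$ and all other blocks zero. By (A5), this gives $\phi_n'\le C$. With (A7) and the choice $\phi_n=c\phi_n'$, it follows that
$$
d_n^2\rho_n\to0,\qquad\nu\ge c. \tag{A.3}
$$

### A.1. Proofs of Lemma 3.1 and Theorem 3.1

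Where $\omega_i(z)\neq0$, we have $|t_i(z)|_2^2\le2$. Thus $\mathcal T_2$ and the triangle inequality give (3.1). Write $e=\epsilon+B$. By (A3), $|B_i(z)|\le C_1h^2\sum_{j\in A^0}|X_i^{(j)}|$ where $\omega_i(z)\ne0$. Hence, on $\mathcal T_2$,
$$
\|B\|_n\le C_1\sqrt{C_2}\,a^0h^2. \tag{A.4}
$$
Now (3.2) follows from $\mathcal T_1$, (3.1) and the Cauchy–Schwarz inequality. Inequality (3.3) follows from $\mathcal T_3$ and $P_A(u)^2\le a^0\sum_{j\in A^0}\|u_j\|^2$. This proves the lemma.

For the theorem, put $\Delta=\tilde\theta-\theta^0$. Compare the criterion at $\tilde\theta$ and $\theta^0$, and use $P(\theta^0)-P(\tilde\theta)\le2P_A(\Delta)-P(\Delta)$. This gives
$$
\|D\Delta\|_n^2+\lambda_1P(\Delta)\le2\langle e,D\Delta\rangle_n+2\lambda_1P_A(\Delta). \tag{A.5}
$$
By (3.2) and $\lambda_1\ge4\tau$, we get $2\|D\Delta\|_n^2+\lambda_1P(\Delta)\le4\lambda_1P_A(\Delta)$. In particular $\Delta\in\mathcal C$. By (3.3), the right side is at most $4\lambda_1\nu\|D\Delta\|_n\le\|D\Delta\|_n^2+4\lambda_1^2\nu^2$. ∎

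### A.2. Proof of Proposition 3.1

The first lemma is the martingale form of Nemirovski's inequality. The proof is the usual one, see [3, 7].

**Lemma A.1.** *If $\xi_i\in\mathbb R^p$ is square integrable and $\mathcal F_{i-1}$-measurable for each $i$, then*
$$
E\Big|\sum_i\epsilon_i\xi_i\Big|_\infty^2\le C\log p\sum_iE|\xi_i|_\infty^2 .
$$

*Proof.* Let $q=2+\log p$ and $\Phi(x)=|x|_q^2$. At a point with $|x|_q=1$, the second derivative of $\Phi$ in direction $y$ is
$$
2(q-1)\sum_j|x_j|^{q-2}y_j^2-2(q-2)\Big(\sum_j|x_j|^{q-2}x_jy_j\Big)^2\le2(q-1)|y|_q^2,
$$
by Hölder's inequality. By homogeneity this bound holds at every $x\ne0$. Since $\Phi$ is continuously differentiable,
$$
\Phi(x+y)\le\Phi(x)+\nabla\Phi(x)^\top y+(q-1)|y|_q^2 .
$$
Apply this to the successive partial sums. The linear terms have mean zero, and $|y|_\infty\le|y|_q\le3|y|_\infty$. ∎

**Lemma A.2.** *Fix $C_0>0$. With probability tending to one, for all $j,k$ and all intervals $I\subset\{1,\dots,n\}$ with $|I|\le C_0nh$,*
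$$
\Big|\sum_{i\in I}\big(X_i^{(j)}X_i^{(k)}-\Sigma_{jk}(Z_i)\big)\Big|\le Cnh\,d_n^2\rho_n .
$$

*Proof.* We may assume $\rho_n\le1$, since otherwise the bound follows from (A1). We use Ibragimov's covariance inequality [6]: if $\xi$ is a bounded function of $(\mathbf X_i)_{i\le t}$ and $\xi'$ a bounded function of $(\mathbf X_i)_{i\ge t+k}$, then
$$
|\mathrm{Cov}(\xi,\xi')|\le4\alpha(k)\|\xi\|_\infty\|\xi'\|_\infty. \tag{A.6}
$$

Let $(U_i)$ be one of the $2p^2$ sequences $\pm(X_i^{(j)}X_i^{(k)}-\Sigma_{jk}(Z_i))/(2d_n^2)$. Its terms are centered and bounded by one. Put $\ell=\lceil1/\rho_n\rceil$ and, for $1\le r\le n/\ell$,
$$
W_r=\frac1\ell\sum_{i=(r-1)\ell+1}^{r\ell}U_i,\qquad \mu_r=E\big(\exp(W_r)\mid\mathbf X_i,\ i\le(r-2)\ell\big).
$$
The mixing coefficients are summable, so (A.6) gives $EW_r^2\le C/\ell$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, we have $E\mu_r\le1+C/\ell$. Therefore
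$$
\log\mu_r\le\mu_r-1\le C/\ell+|\mu_r-E\mu_r|. \tag{A.7}
$$
Again by (A.6),
$$
E|\mu_r-E\mu_r|=\mathrm{Cov}\big(\exp(W_r),\operatorname{sign}(\mu_r-E\mu_r)\big)\le C\alpha(\ell).
$$
Thus the sum of $|\mu_r-E\mu_r|$ over all blocks and all $2p^2$ sequences has mean at most $Cnp^2\alpha(\ell)/\ell$. This is zero in the i.i.d. setting. For time series it is at most
$$
Cnp^2\rho_n^{\beta+1}=C\,(np^2d_n^{-2}\rho_n^\beta)(d_n^2\rho_n)\to0,
$$
by (A6) and (A.3). So the whole sum is at most one with probability tending to one.

For a set of block indices $J=\{r_0,r_0+2,\dots,r_1\}$, successive conditioning gives
$$
E\prod_{r\in J}\frac{\exp(W_r)}{\mu_r}=1 .
$$
There are at most $2p^2n^2$ choices of the sequence and of $J$. By Markov's inequality, all these products are at most $(np)^3$ with probability at least $1-2/(np)$. Taking logarithms and using (A.7), we find that with probability tending to one, for all sequences and all $J$,
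$$
\sum_{r\in J}W_r\le3\log(np)+C|J|/\ell+1 .
$$
An interval $I$ consists of at most two such sets of blocks, each with $|J|\le C_0nh/\ell$, and fewer than $2\ell$ further indices. Since $\log(np)=nh\rho_n^2$, we obtain
$$
\sum_{i\in I}U_i\le C\big(\ell\log(np)+nh/\ell\big)\le Cnh\rho_n. \qquad∎
$$

*Proof of Proposition 3.1.* Put $g_j=\sum_i\epsilon_iX_i^{(j)}\omega_it_i\in\mathcal H$ and $G=\max_j\|g_j\|$. Since $\langle\epsilon,Du\rangle_n=\sum_j\langle g_j,u_j\rangle$, the event $\mathcal T_1$ holds with $\lambda_0=G$. Lemma A.1, applied to both coordinates at each $z$, and (A.2) give
$$
EG^2\le\int_0^1E\max_j|g_j(z)|_2^2\,dz\le Cd_n^2\log p\int_0^1\sum_i\omega_i(z)^2\,dz\le\frac{Cd_n^2\log p}{nh}.
$$
This proves the claim about $\lambda_0$.

Next, $\|Du\|_n^2=\int u^\top\hat\Psi u$, where
$$
\hat\Psi(z)=\sum_i\omega_i(z)\,(\mathbf X_i\mathbf X_i^\top)\otimes(t_i(z)t_i(z)^\top).
$$
Let $\Psi=E\hat\Psi$. Because the $Z_i$ are ordered, each sequence $i\mapsto\omega_i(z)((Z_i-z)/h)^s$, $s=0,1,2$, is supported on an interval of at most $Cnh$ indices. Its maximum modulus and its total variation are at most $C/(nh)$. Summation by parts and Lemma A.2 therefore give the first of the following entrywise bounds, with probability tending to one:
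$$
\sup_z|\hat\Psi(z)-\Psi(z)|_\infty\le Cd_n^2\rho_n,\qquad \sup_z|\Psi(z)-\Sigma(z)\otimes Q(z)|_\infty\le Ch. \tag{A.8}
$$
The second bound follows from (A5) and (A.2).

Suppose that (A.8) holds. The diagonal of $\hat\Psi$ is then uniformly bounded, by (A5), (A.2) and (A.3). The Cauchy–Schwarz inequality gives $\mathcal T_2$. For $\mathcal T_3$, Minkowski's inequality yields $\int|u(z)|_1^2\,dz\le2P(u)^2$ for all $u$. On $\mathcal C$ we also have $P(u)^2\le16a^0\sum_{j\in A^0}\|u_j\|^2$. Since $\Sigma\otimes Q\succeq c\,\Sigma\otimes I_2$ and $f$ is bounded, (A4′) and (A.8) imply
$$
\|Du\|_n^2\ge\big[c(\phi_n')^2-Ca^0(d_n^2\rho_n+h)\big]\sum_{j\in A^0}\|u_j\|^2,\qquad u\in\mathcal C.
$$
By (A7), the bracket is at least $c(\phi_n')^2/2$ for large $n$. ∎

### A.3. Proof of Lemma 3.2

Let $\hat\theta$ be a minimizer. Put $\Delta=\hat\theta-\theta^0$, and let $v$ be the orthogonal projection of $\hat\theta$ onto $M^\perp$. The seminorm $R$ is unchanged by adding elements of $M$. Hence
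$$
R(\hat\theta)=R(v)\ge\lambda P(v)\ge4\tau P_{A^c}(\Delta). \tag{A.9}
$$
For the same reason, $R(\hat\theta-su)=(1-s)R(\hat\theta)$ whenever $u\in\hat\theta+M$ and $s<1$. Differentiating $(L+R)(\hat\theta-su)$ at $s=0$ gives the identity
$$
R(\hat\theta)=2\langle e-D\Delta,Du\rangle_n\qquad\text{for all }u\in\hat\theta+M. \tag{A.10}
$$

First take $u=\Delta$. With (3.2) and (A.9), we get
$$
\|D\Delta\|_n^2+\tau P_{A^c}(\Delta)\le\tau P_A(\Delta).
$$
So $\Delta\in\mathcal C$, and (3.3) gives $\|D\Delta\|_n\le\tau\nu$ and $P(\Delta)\le2P_A(\Delta)\le2\tau\nu^2$.

Now take $u=v$. With (3.1) and (3.2), we get
$$
\lambda P(v)\le R(\hat\theta)\le2(\tau+\kappa\tau\nu)P(v)\le\tfrac12\lambda P(v).
$$
Thus $v=0$, that is, $\hat\theta\in M$. As $R$ vanishes on $M$, the point $\hat\theta$ minimizes $L$ over $M$.

It remains to check uniqueness and existence. By (3.3), $L$ is strictly convex on $M$, which gives uniqueness. On a sublevel set of $L+R$, both $\|D\theta\|_n$ and $P_{A^c}(\theta)\le R(\theta)/\lambda$ are bounded. Hence so is $P_A(\theta)\le\max\{P_{A^c}(\theta)/3,\nu\|D\theta\|_n\}$. A continuous convex function on a Hilbert space with bounded sublevel sets attains its minimum. ∎

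### A.4. Proof of Theorem 3.2

By Corollary 3.1, $\max_j\|\tilde\theta_j-\theta_j^0\|\le\lambda$ with probability tending to one. The same bound then holds for the smaller seminorm $\|\cdot\|_c$. For large $n$, we have $\delta\ge(\gamma+1)\max\{\lambda_2,\lambda_2^*\}$. By (A8), the penalty in (2.2) therefore equals
$$
R(\theta)=\lambda_2\sum_{j\notin A^0}\|\theta_j\|+\lambda_2^*\sum_{j\notin V^0}\|\theta_j\|_c .
$$
This seminorm vanishes on $M$. If $u\in M^\perp$, then $u_j=0$ for $j\in V^0$ and $\|u_j\|_c=\|u_j\|$ for $j\in A^0\setminus V^0$. So $R(u)\ge\lambda P(u)$.

By (3.4) and (A.3),
$$
\tau(1+\kappa\nu)=O_p(\eta_n\nu^2)=O_p(b_n)=o_p(\lambda).
$$
Hence Lemma 3.2 applies with probability tending to one, and it gives uniqueness, (i) and (ii). It also gives $P(\hat\theta-\theta^0)=O_p(b_n)=o_p(\delta)$, so the last assertion follows from (A8). ∎

### A.5. On the choice $\lambda_1\approx\eta_n$

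We prove Corollary 3.1 without assuming that $\lambda_1/\eta_n$ diverges. It suffices to show that, with probability tending to one,
$$
|\langle e,Du\rangle_n|\le\tau'P(u)+\zeta\|Du\|_n\quad\text{for all }u,\qquad\text{where }\tau'=o_p(\eta_n),\ \ \zeta=O_p(\eta_n\nu). \tag{A.11}
$$
Indeed, (3.3) implies $P_A(u)\le P(u)/4+\nu\|Du\|_n$ for every $u$, inside or outside $\mathcal C$. With probability tending to one, $\lambda_1\ge8\tau'$. Then (A.5) gives, for $\Delta=\tilde\theta-\theta^0$,
$$
\tfrac14\lambda_1P(\Delta)\le2(\zeta+\lambda_1\nu)\|D\Delta\|_n-\|D\Delta\|_n^2\le(\zeta+\lambda_1\nu)^2=O_p(\lambda_1^2\nu^2),
$$
which is the assertion.

By (A.3) and (A.4), the bias $B$ contributes $O(\eta_n\nu)$ to $\zeta$. So we may replace $e$ by $\epsilon$ in (A.11). By passing to subsequences, we may assume that $p\to\infty$ or that $p$ is bounded.

*The case $p\to\infty$.* Here the factor $\log p$ in the bound for $EG^2$ is too generous. This effect of large groups is known from Lounici et al. [11]. Put $k_{li}=\langle\omega_lt_l,\omega_it_i\rangle$. Then $|k_{li}|\le C/(n^2h)$, and $k_{li}=0$ unless $|Z_l-Z_i|\le2h$. By (A.2), $\sum_{l<i}k_{li}^2\le C/(n^2h)$. Expand
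$$
\|g_j\|^2=\sum_i\big(\epsilon_iX_i^{(j)}\big)^2k_{ii}+2\sum_i\epsilon_iX_i^{(j)}\sum_{l<i}\epsilon_lX_l^{(j)}k_{li}.
$$
The maximum over $j$ of the first sum has mean at most $Cd_n^2/(nh)$. For the second term, apply Lemma A.1 to the outer sum and then to the inner sums. Its maximum modulus over $j$ has second moment at most $Cd_n^4(\log p)^2\sum_{l<i}k_{li}^2$. Consequently,
$$
EG^2\le\frac{Cd_n^2(1+\sqrt h\log p)}{nh}=o(\eta_n^2),
$$
and (A.11) holds with $\tau'=G$.

*The case of bounded $p$.* Let $g(z)\in\mathbb R^{2p}$ have blocks $g_j(z)$, and put $\Psi_+=\Psi+d_n^2\rho_nI_{2p}$. Orthogonality of martingale differences and (A.2) give $E[g(z)g(z)^\top]\preceq C(nh)^{-1}\Psi(z)$. Hence $E\int g^\top\Psi_+^{-1}g\le Cp/(nh)$. By the Cauchy–Schwarz inequality and (A.8), uniformly in $u$,
$$
|\langle\epsilon,Du\rangle_n|\le\Big(\int g^\top\Psi_+^{-1}g\Big)^{1/2}\Big(\int u^\top\Psi_+u\Big)^{1/2}\le O_p\big((nh)^{-1/2}\big)\big(\|Du\|_n+d_n\sqrt{\rho_n}\,P(u)\big).
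$$
Since $p$ is bounded and $nh^2\to\infty$, we have $\rho_n\to0$. So the coefficient of $P(u)$ is $o_p(\eta_n)$. Finally, apply (3.3) with $u_j=(1,0)^\top$ for one $j\in A^0$ and all other blocks zero. This gives $1\le\nu\|X^{(j)}\|_n\le C\nu d_n$. Thus $(nh)^{-1/2}=O(\eta_n\nu)$, which proves (A.11). ∎
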